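# THE MINIMUM EFFICIENCY OF EMPIRICAL BAYES WAVELET THRESHOLDS

Claude

*Autonomous unpublished manuscript*

> This paper compares empirical Bayes wavelet thresholding, signal by signal, with an ideal method that knows the signal, sees the data and then applies the best monotone shrinkage rule at each level. The transform is orthogonal, and the noise is white and Gaussian with known variance. The nonzero part of the prior is a fixed density with regular tails, exponential or heavier. The mixing weight is chosen by marginal maximum likelihood, and estimation is by the posterior median or by hard thresholding.
>
> In mean square error from $N$ observations, the quasi-Cauchy prior comes within a constant factor of the ideal at every signal, apart from an additive term of order $N^{-1}\log N$. This term becomes $N^{-1}(\log N)^{3/2}$ if thresholds are capped at the universal value. With the same additive terms, the Laplace prior loses a worst-case factor of exact order $(\log N)^{1/2}$. Levelwise soft thresholding, however tuned, and false discovery rate thresholding with a fixed parameter lose at least order $\log N$.
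>
> The basis of the theory is an exact first-order formula for the $q$th power risk, valid uniformly as a sequence becomes sparse. The cost of false positives in this formula is governed by the hazard rate of the marginal density of a nonzero coefficient. Hard thresholding at a slightly raised threshold removes this cost, and satisfies the mean square error bound with no additive term. For losses whose weights grow geometrically with the level, as in the estimation of derivatives in mean square, the best minimum efficiency of any estimator has exact order $(\log N)^{-q/2}$, for $0<q\le2$.

*AMS subject classifications.* Primary 62C12; secondary 62G08, 62G20.

*Key words and phrases.* Adaptivity, hazard rate, marginal maximum likelihood, oracle inequality, sparsity.

## 1. Introduction.

1.1. *Background.* Suppose that a function $f$ is observed at $N=2^J$ equally spaced points $t_i$, with independent standard normal errors. After an orthogonal wavelet transform, each level provides a sequence

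$$Z_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with $\varepsilon_i$ independent $N(0,1)$. Johnstone and Silverman [9, 10] give the $\mu_i$ independent priors $(1-w)\delta_0+w\gamma$, estimate $w$ by marginal maximum likelihood, and threshold at the point where the posterior median becomes nonzero. They prove that this gives optimal rates over a wide range of Besov classes. The same theorem covers their two choices of $\gamma$, the Laplace and quasi-Cauchy densities.

The simulation study in [10], Section 3.2, uses a criterion of another kind. In each of eight test cases, the error of the best method in the study is divided by the error of a given method. The smallest ratio is that method's *minimum efficiency score*. With the standard transform, both priors score about 90%, and two versions of false discovery rate (FDR) thresholding score 82% and 84%.

We ask what becomes of this score when the eight cases are replaced by all signals, and the competitors by all levelwise shrinkage methods. Minimax theory does not answer the question. It compares the risk at $f$ with the worst risk over a class containing $f$, and a competitor may do much better than that at $f$ itself.

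1.2. *An ideal competitor.* Following [9], call $\eta$ a *shrinkage rule* if it is antisymmetric and nondecreasing, with $0\le\eta(z)\le z$ for $z\ge0$. For $q>0$, define the ideal risk in (1) by

$$R^*(\mu)=E\inf_\eta\sum_{i=1}^n|\eta(Z_i)-\mu_i|^q. \tag{2}$$

The infimum is inside the expectation, so the rule may depend on both the signal and the data. Hence $R^*$ is a lower bound for the risk of hard, soft or firm thresholding, however the thresholds are selected. It is also a lower bound for the positive-part James–Stein estimator, and for the posterior mean and median under any fitted symmetric unimodal prior. We write $R^{\rm hard}(\mu)$ for (2) with the infimum restricted to hard thresholding rules.

1.3. *Theoretical approach and results.* Consider squared error, and let $R_N^*(f)$ be the mean square error when the ideal rule is applied at every level and the scaling coefficients are left unchanged. A special case of our theory is that, with the quasi-Cauchy prior,

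$$N^{-1}\sum_{i=1}^NE\{\hat f(t_i)-f(t_i)\}^2\le C\{R_N^*(f)+N^{-1}\log^\nu N\}\qquad\text{for all }f. \tag{3}$$

Here $\nu=3/2$ if thresholds are constrained not to exceed the universal threshold, as in [10], and $\nu=1$ otherwise. Neither exponent can be reduced. For a Laplace prior of fixed scale, the smallest constant for which (3) holds has exact order $(\log N)^{1/2}$.

The difference is explained by a formula for the risk at any sparse sequence. For the unconstrained estimator with hard thresholding, the risks are asymptotic to

$$
\begin{array}{ll}
B+k&\text{for the ideal hard threshold},\\[2pt]
B+2k+\tfrac12&\text{for the quasi-Cauchy prior},\\[2pt]
B+k+(k+\tfrac12)a\tau&\text{for the Laplace prior with parameter }a.
\end{array}
$$

In these expressions $\tau$ is an explicit threshold that tends to infinity as the signal becomes sparse, $B$ is the cost of the coordinates lost below $\tau$, and $k$ is the number of large coordinates.

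Our results extend these statements in three directions.

- For $q$th power losses whose weights do not increase with the level, and within a class of regular priors, we give a necessary and sufficient condition on $\gamma$ for a bound of the form (3).
- Hard thresholding at a slightly raised threshold satisfies (3) with no additive term, for every prior in the class. In the sparse limit it matches the ideal hard threshold for all $q$ at once, up to a vanishing remainder.
- For losses whose weights increase geometrically with the level, no estimator stays within a constant factor of the ideal. The modified threshold of [10] attains the best possible order.

1.4. *Related bibliography.* Donoho and Johnstone [5] introduced ideal risks into wavelet shrinkage. Their oracle makes a separate decision for each coefficient, and can be matched only to within a factor $2\log N$. The oracle (2) must use one monotone rule per level, which is why a constant factor is possible. The SURE method [6] tracks the best soft threshold, with an error in total risk of rough order $n^{1/2}$.

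The closest earlier work is that of Jiang and Zhang [8]. They show that, for sparse signals and squared error, soft thresholding at the FDR threshold is asymptotically as good as the best soft threshold. They also treat thresholds chosen in hindsight, the form of comparison adopted in (2). Their theory requires Lipschitz rules and excludes hard thresholding. The distinction matters, since the risk of the best soft threshold can exceed $R^{\rm hard}$ by a factor of order $\log n$.

General empirical Bayes methods [7, 12] compete, with asymptotic constant one, against the best fixed rule of any shape. Those results concern squared error and require the ideal risk to be sufficiently large. They neither contain nor are contained in ours.

Ndaoud [11] studies minimax $q$th power risk over exactly sparse vectors whose nonzero entries exceed a given size. He shows that a slightly inflated hard threshold, depending on the sparsity, removes the logarithmic factor when the entries are large. Our raised threshold uses a similar inflation.

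Castillo and Mismer [3] found that Laplace and Cauchy tails behave differently for the full empirical Bayes posterior, although the posterior median is rate minimax for both. The difference found here is in the point estimate. Castillo and Roquain [4] study the false discoveries of related testing procedures. Our calculations of score moments are versions of those in [4, 9], and conditioning on the observation under test is a familiar device in FDR theory. The lower bound for weighted losses is a constrained risk argument in the manner of Brown and Low [2].

1.5. *Structure of the paper.* Section 2 specifies the priors and estimators. Section 3 states the results, first for wavelet arrays and then for a single sequence. The single sequence theorems are proved in Section 4 and the array theorems in Section 5. Section 6 contains the remaining proofs and some remarks on scope.

## 2. Mixture priors and thresholds.

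We write $\varphi$ for the standard normal density, $\tilde\Phi$ for its upper tail probability, and $b_q=E|\varepsilon_1|^q$. The letters $c$ and $C$ denote positive constants that may change at each use. They may depend on $\gamma$, on the loss and on other fixed parameters, but never on the sample size or the signal.

2.1. *Conditions on the prior.* Let $g=\gamma\star\varphi$, and define

$$\tilde G(u)=\int_u^\infty g(z)\,dz,\qquad h(u)=g(u)/\tilde G(u).$$

The following conditions are assumed throughout.

1. The density $\gamma$ is positive, symmetric and unimodal, and $\log\gamma$ is Lipschitz with constant $M$.
2. For some $a\ge0$ and every $v$, $\gamma(z+v)/\gamma(z)\to e^{-av}$ as $z\to\infty$.
3. For some $K>0$, $h(u)\ge u^{-K}$ for all large $u$.

The Laplace density $\frac12ae^{-a|u|}$ satisfies these conditions, with $h(u)\to a$. So does the quasi-Cauchy density of [10], for which $g(z)=(2\pi)^{-1/2}z^{-2}(1-e^{-z^2/2})$, $a=0$ and $h(u)\sim1/u$. Tails heavier than Cauchy are allowed.

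Condition 1 implies that $\log g$ is Lipschitz with constant $M$. It follows that $h\le M$, and that $\log\tilde G$ and $\log h$ are Lipschitz.

2.2. *The estimated threshold.* Define

$$\Lambda(z)=\frac{g(z)}{\varphi(z)}=2\int_0^\infty\cosh(xz)e^{-x^2/2}\gamma(x)\,dx,$$

and let $\Lambda_1$ be the same integral with $\sinh$ in place of $\cosh$. The posterior median has threshold $t$ when $P(\mu>0\mid Z=t)=\frac12$. Solving for the weight gives

$$w(t)=\{1+\Lambda_1(t)\}^{-1},\qquad \Lambda(t)-1\le\Lambda_1(t)\le\Lambda(t). \tag{4}$$

Thus $w(t)$ decreases from $w(0)=1$ to $w(\infty)=0$. Under the weight $w(u)$, the posterior probability that $\mu\ne0$ is

$$p_u(z)=\Lambda(z)/\{\Lambda(z)+\Lambda_1(u)\}.$$

This increases with $|z|$. Also $p_u(u)\ge\frac12$, and $p_u(u)\to\frac12$ as $u\to\infty$. We shall often use the bound

$$\Lambda(z)/\Lambda(t)\ge\exp\{(z-t)(z/2-M)\},\qquad 0\le t\le z. \tag{5}$$

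Let $\hat w$ maximize $\ell(w)=\sum_i\log\{1-w+w\Lambda(Z_i)\}$ over $[0,1]$, and define $\hat t\in[0,\infty]$ by $w(\hat t)=\hat w$. For $0<u<\infty$, set

$$D(u)=\sum_{i=1}^n\{p_u(Z_i)-w(u)\}.$$

This is $w(1-w)\ell'(w)$ evaluated at $w=w(u)$. Since $\ell$ is almost surely strictly concave,

$$\hat t<u\iff D(u)>0,\qquad\qquad \hat t\le u\iff D(u)\ge0. \tag{6}$$

In particular, $\hat t$ is a nonincreasing function of each $|Z_i|$.

The *unconstrained* method uses the threshold $t^\circ=\hat t$. The *constrained* method of [9, 10] uses $t^\circ=\hat t\wedge T$, where $T=(2\log n)^{1/2}$. To treat both at once, set $c_U=0$ in the first case and $c_U=2n\varphi(T)=(2/\pi)^{1/2}$ in the second.

2.3. *Estimation rules.* The empirical Bayes estimate is $\hat\mu_i=\eta(Z_i,t^\circ)$. Here $\eta(z,t)$ is either the hard thresholding rule $zI[|z|>t]$ or the posterior median for the weight $w(t)$. Under Condition 1 the latter is a shrinkage rule, and vanishes exactly when $|z|\le t$; see [9], Lemma 2. Set $a'=0$ for hard thresholding and $a'=a$ for the posterior median, and define

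$$b=E|\varepsilon_1-a'|^q\ge b_q.$$

We also consider two variants. The *raised threshold* estimator applies hard thresholding at

$$t^+=\hat t+4(1+\hat t)^{-1/2}. \tag{7}$$

The *modified threshold* estimator of [10], with parameter $A>0$, applies either rule. Its threshold is $\hat t$ if $\hat t^2\le2\log n-5\log\log n$, and $\{2(1+A)\log n\}^{1/2}$ otherwise.

## 3. Theoretical results.

3.1. *Minimum efficiency for arrays.* Fix $L\ge2$. Let $\theta_{L-1}$ be a vector of $2^L$ scaling coefficients, and let $\theta_j$ be a vector of $2^j$ wavelet coefficients for $L\le j<J$. Every coefficient is observed with independent $N(0,N^{-1})$ noise. A levelwise method leaves the observed scaling coefficients unchanged, and treats level $j$ as the problem (1) with $n=2^j$ and $\mu=N^{1/2}\theta_j$.

For $0<q\le2$ and $\sigma\ge0$, put $s=\sigma+\frac12-\frac1q$. We use the risk of [10], equation (29),

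$$R_N(\hat\theta,\theta)=E\|\hat\theta_{L-1}-\theta_{L-1}\|_q^q+\sum_{j=L}^{J-1}2^{sqj}E\|\hat\theta_j-\theta_j\|_q^q.$$

This is a Besov measure of error in the $\sigma$th derivative. When $q=2$ and $\sigma=0$, it is the left-hand side of (3). The corresponding ideal risk is

$$R_N^*(\theta)=N^{-q/2}\Big\{2^Lb_q+\sum_{j=L}^{J-1}2^{sqj}R^*(N^{1/2}\theta_j)\Big\}.$$

Define the *minimum efficiency* of $\hat\theta$, with allowance $Q\ge0$, by

$$e_N(\hat\theta;Q)=\inf_{\theta\in\mathbb R^N}\frac{R_N^*(\theta)+Q}{R_N(\hat\theta,\theta)}.$$

THEOREM 1. *Assume Conditions 1–3, and that $0<q\le2$, $\sigma\ge0$ and $s\le0$. Let $\hat\theta$ be the levelwise empirical Bayes estimator, using the posterior median or hard thresholding. Set $Q_N=0$ if $s<0$. If $s=0$, set $Q_N=N^{-q/2}\log^\nu N$, where $\nu=1$ for the unconstrained method and $\nu=\max\{1,(q+1)/2\}$ for the constrained method.*

(a) *The efficiency $e_N(\hat\theta;Q_N)$ is bounded away from zero if and only if*

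$$\sup_{t\ge1}t^{q-1}h(t)<\infty. \tag{8}$$

(b) *For the Laplace prior and $q>1$, $e_N(\hat\theta;Q_N)\asymp(\log N)^{-(q-1)/2}$.*

REMARKS. The case $\sigma=0$ is covered for all $0<q\le2$, and needs no allowance when $q<2$. The quasi-Cauchy prior satisfies (8) throughout this range, and the Laplace prior does so only for $q\le1$.

Now take $q=2$, $\sigma=0$ and the quasi-Cauchy prior. Theorem 3 below shows that the risk at $\theta=0$ has exact order $Q_N$, so the allowance cannot be reduced. Moreover, the modified threshold estimator is one of the competitors in (2). The bound (30) of [10], with $A>0$, therefore applies to $R_N^*$ and has remainder $O(N^{-1})$. Thus (3) implies the Besov bound (9) of [10] for this prior, with $(\log N)^{3/2}$ in place of $(\log N)^4$.

The next theorem determines what can be achieved with no allowance.

THEOREM 2. *Assume Conditions 1–3, and that $0<q\le2$ and $\sigma\ge0$.*

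(a) *If $s\le0$, the raised threshold estimator satisfies $e_N(\hat\theta;0)\ge c$.*

(b) *If $s>0$, every estimator, levelwise or not, satisfies $e_N(\hat\theta;0)\le C(\log N)^{-q/2}$. The modified threshold estimator with $A>sq$ satisfies $e_N(\hat\theta;0)\ge c(\log N)^{-q/2}$.*

3.2. *The risk at a sparse sequence.* Return to (1), with any fixed $q>0$. Measure the size of the signal by

$$m_0=\sum_{i=1}^n(|\mu_i|^q\wedge1),\qquad m=1+m_0.$$

When $m<n$, define

$$\tau=\{2\log(n/m)\}^{1/2},\qquad k=\#\{i:|\mu_i|>\tau/2\},\qquad B=\sum_{i=1}^n|\mu_i|^qP(|Z_i|\le\tau),$$

and

$$F=\tau^{q-1}\max\{(k+\tfrac12)h(\tau),\,c_U\}.$$

The *sparse limit* is $\tau\to\infty$, or equivalently $m/n\to0$. In this limit, $o(1)$ denotes a quantity bounded by a function of $\tau$ that tends to zero. The statements are therefore uniform in $n$ and $\mu$.

THEOREM 3. *Assume Conditions 1–3, and let $q>0$. Let $R(\mu)=E\|\hat\mu-\mu\|_q^q$ be the risk of the empirical Bayes estimator, constrained or not, using the posterior median or hard thresholding. In the sparse limit,*

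$$R(\mu)=\{1+o(1)\}(B+bk+F). \tag{9}$$

*The risk $R^+$ of the raised threshold estimator satisfies*

$$R^+(\mu)\le\{1+o(1)\}(B+b_qk)+Ce^{-c\sqrt\tau}. \tag{10}$$

THEOREM 4. *For $q>0$, in the sparse limit,*

$$R^{\rm hard}(\mu)=\{1+o(1)\}(B+b_qk),\qquad \{\tfrac12-o(1)\}R^{\rm hard}(\mu)\le R^*(\mu)\le R^{\rm hard}(\mu).$$

No coordinate need be exactly zero, and no separation from the threshold is assumed. The count $k$ may be zero, bounded or of any order smaller than $n$. Taking ratios gives exact efficiencies.

COROLLARY 1. *Make the assumptions of Theorem 3.*

(a) *Suppose that $t^{q-1}h(t)\to\kappa_\infty\in[0,\infty]$. Among sequences of signals with $\tau\to\infty$ and $R^{\rm hard}/(1+\tau^{q-1})\to\infty$, the smallest value of $\liminf R^{\rm hard}/R$ is $b_q/(b+\kappa_\infty)$.*

(b) *For sequences of signals with $\tau\to\infty$ and $m_0\ge1$, $R^{\rm hard}/R^+\to1$. Among such sequences, the smallest value of $\liminf R^*/R^+$ is $\frac12$, and no estimator achieves a larger value.*

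TABLE 1. *Least efficiency of hard thresholding relative to the ideal hard threshold, in the sparse limits of Corollary 1*

| Threshold | $q<1$ | $q=1$ | $1<q<2$ | $q=2$ | $q>2$ |
|---|---|---|---|---|---|
| Laplace | 1 | $(1+a\sqrt{\pi/2})^{-1}$ | 0 | 0 | 0 |
| Quasi-Cauchy | 1 | 1 | 1 | $1/2$ | 0 |
| Raised, either prior | 1 | 1 | 1 | 1 | 1 |

The quasi-Cauchy row of Table 1 also holds for the posterior median. More generally, if $\gamma(u)\sim cu^{-1-\vartheta}$, then $h(t)\sim\vartheta/t$ and the efficiency for squared error is $1/(1+\vartheta)$. The conditions of [10] require $\vartheta\ge1$. Among the power tails they admit, the Cauchy tail is therefore best in this sense, and heavier tails are better still.

3.3. *Comparisons.* The other threshold selectors discussed in [10], Section 1.6, have minimum efficiency of smaller order than either prior.

PROPOSITION 1. *Let $0<q\le2$, $\sigma\ge0$ and $s\le0$, and let $Q_N\le N^{-q/2}\log^2N$. Suppose that $\hat\theta$ is levelwise soft thresholding with arbitrary data-dependent thresholds, or levelwise FDR hard thresholding with a fixed parameter $\alpha\in(0,1)$. Then $e_N(\hat\theta;Q_N)\le C(\log N)^{-q/2}$.*

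The difference between the two priors appears even at a fixed, simple function. Let $\theta$ consist of the Haar coefficients of the indicator of $[0,\frac13]$, and take $q=2$, $\sigma=0$. Level $j$ has one nonzero coefficient, of standardized size $2^{(J-j)/2}/3$. Hence $\tau^2=2j\log2+O(1)$ at level $j$, and $k=1$ at all but $O(\log J)$ levels. Because the sizes decrease geometrically, the terms $B$ sum to $O(J)$.

By Theorems 3 and 4, the ideal risk and the unconstrained quasi-Cauchy risk both have order $J/N$. The unconstrained Laplace risk is asymptotic to

$$N^{-1}\sum_{j<J}\tfrac32a(2j\log2)^{1/2}\sim a(2\log2)^{1/2}J^{3/2}/N.$$

With the constraint in force, both priors give order $J^{3/2}/N$.

## 4. Proofs for the single sequence problem.

*Heuristic introduction.* In the score $D(u)$, each large coordinate contributes about 1, and the noise contributes about $-2n\varphi(u)/h(u)$. A noise observation of size $u$ contributes about $\frac12$ on its own account. By (6), it is retained roughly when

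$$2n\varphi(u)<(k+\tfrac12)h(u).$$

Retaining all the noise above $u$ costs about $2nu^{q-1}\varphi(u)$, which suggests the term $F$.

The threshold $\hat t$ itself need not be near $\tau$, and may be infinite. The formal proof therefore works with the probability that a given observation is retained. It also shows that, when $\hat t$ is much larger than $\tau$, very few observations lie between the two.

4.1. *Preliminaries.* Every shrinkage rule satisfies

$$|\eta(Z_i)-\mu_i|\le|\mu_i|\vee|\varepsilon_i|,\qquad\quad |\eta(Z_i)-\mu_i|\ge|\mu_i|\wedge|\varepsilon_i|\ \text{ if }\varepsilon_i\mu_i\le0. \tag{11}$$

The second inequality gives, for all $n$ and $\mu$,

$$R^*(\mu)\ge\tilde\Phi(1)m_0. \tag{12}$$

LEMMA 1. *Let $\eta(z,t)$ be either rule of Section 2.3, with $0\le t<z$.*

(a) *If $z\to\infty$ and $z(z-t)\to\infty$, then $\eta(z,t)-z\to-a'$.*

(b) *For each $\xi>0$, $|\eta(z,t)-z|$ is bounded on the set where $z(z-t)\ge\xi$.*

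PROOF. Only the posterior median needs attention. Given $\mu\ne0$, the posterior density of $\mu-z$ is $\varphi(v)\gamma(z+v)/g(z)$. By Conditions 1 and 2, this is bounded by $C\varphi(v)e^{M|v|}$ and converges in $L_1$ to $\varphi(v+a)$.

By (4) and (5), the posterior odds that $\mu\ne0$ are at least $\exp\{z(z-t)/4\}$ when $z\ge4M$. In case (a) the atom at zero therefore vanishes, and the result follows. In case (b), for $z\ge4M$, the atom has mass at most $(1+e^{\xi/4})^{-1}<\frac12$. An interval of fixed length about $z$ then has posterior probability above $\frac12$, and contains the median. For $z<4M$, use $|\eta-z|\le z$. □

Write $V(u)=\#\{i:|Z_i|>u\}$.

LEMMA 2. *If either rule is applied with a threshold not exceeding $\hat t+4$, then $\|\hat\mu-Z\|_q^q\le Cn$ almost surely.*

PROOF. Coordinates with $|Z_i|\le6$ contribute a bounded amount each. By Lemma 1(b), so do those with $|Z_i|>\hat t+5$. Any other coordinate has $l+5<|Z_i|\le l+6$ for some integer $l$ with $1\le l<\hat t$. For such $l$, (6) gives $\frac12V(l)\le\sum_ip_l(Z_i)\le nw(l)$. These coordinates therefore contribute at most $2n\sum_{l\ge1}(l+6)^qw(l)\le Cn$. □

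In the sparse limit we use the following notation. Set $\delta=\tau^{-1/2}$, so that for fixed $y$,

$$n\varphi(\tau+y\delta)\asymp me^{-y\sqrt\tau}.$$

The letter $r$ denotes any quantity bounded in absolute value by $Cme^{-c\sqrt\tau}$. A power of $\tau$ times $r$ is again of this form. Let $\mathcal K=\{i:|\mu_i|>\tau/2\}$, let $\mathcal S$ be its complement, and set

$$\rho=B+k,\qquad B(u)=\sum_i|\mu_i|^qP(|Z_i|\le u).$$

For $0<y\le1$, at most $y^{-q}m_0$ coordinates have $|\mu_i|>y$.

LEMMA 3. *In the sparse limit, uniformly over $|u-\tau|\le6\delta$:*

(a) $cm_0\le\rho\le C\tau^qm_0$;

(b) $B(u)=B+o(\rho)$;

(c) $\sum_{i\in\mathcal K}P(|Z_i|\le u)\le C\rho\tau^{-q}$;

(d) $\sum_{i\in\mathcal S}E(1+|\varepsilon_i|^q)I[|Z_i|>\tau+\delta]=r$.

PROOF. For $i\in\mathcal S$, $P(|Z_i|\le u)=1-o(1)$. This gives the lower bound in (a), and the part of (b) due to $\mathcal S$. Considering $|\mu_i|\le2\tau$ and $|\mu_i|>2\tau$ separately shows that

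$$|\mu_i|^qP(|Z_i|\le\tau)^{1/2}\le C\tau^q(|\mu_i|^q\wedge1). \tag{13}$$

Since $k\le m_0$, the upper bound in (a) follows.

For $i\in\mathcal K$, put $y=|\mu_i|-\tau$. If $y\le\tau^{1/4}$, the density of $|Z_i|$ on $[\tau-6\delta,\tau+6\delta]$ is at most $C(1+y_+)\tilde\Phi(y)$. Also

$$P(|Z_i|\le\tau)=\tilde\Phi(y)-\tilde\Phi(y+2\tau)\ge\tfrac12\tilde\Phi(y).$$

The relative change in the $i$th term of $B$ is therefore $O(\tau^{-1/4})$. If $y>\tau^{1/4}$, the absolute change is at most $C(\tau+y)^q\varphi(y-1)=o(1)$. This proves (b). Part (c) follows because the sum in question is at most $(2/\tau)^qB(u)$.

In (d), coordinates with $|\mu_i|\le\delta/4$ contribute at most $Cn\tau^q\varphi(\tau+3\delta/4)$. There are at most $(4/\delta)^qm$ others, each contributing at most $C\tau^q\varphi(\tau/2)$. □

By part (a), $r=o(\rho)+O(e^{-c\sqrt\tau})$. Condition 3 gives $F\ge\frac12\tau^{q-1-K}$, and hence

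$$r=o(\rho+F). \tag{14}$$

4.2. *Moments of the score.* Write $E_xp_u$ for the expectation of $p_u(Z)$ when $Z\sim N(x,1)$. This increases with $|x|$, because $|Z|$ is stochastically increasing in $|x|$.

LEMMA 4. *As $u\to\infty$,*

$$w(u)-E_0p_u=\{2+o(1)\}\varphi(u)/h(u),\qquad E_0p_u^2=o(\varphi(u)). \tag{15}$$

*Furthermore, for $l=1,2$, uniformly in $n$ and $\mu$,*

$$\sum_{i:|\mu_i|\le2u/3}Ep_u^l(Z_i)\le nE_0p_u^l+o(n\varphi(u))+me^{-cu^2}. \tag{16}$$

PROOF. Write $w=w(u)$. By (4), $w\sim\varphi(u)/g(u)$ and $w\le Ce^{Mu}\varphi(u)$. In particular, $w=o(\tilde G(u))$. The identity $(1-w)\varphi p_u=wg(1-p_u)$ gives

$$w-E_0p_u=\frac w{1-w}\Big(\int gp_u-w\Big).$$

For $|z|\le u$ and $u$ large, (4) and (5) give

$$p_u(z)\le2\exp\{-(u-|z|)(u/2-M)\}. \tag{17}$$

Hence $\int_{|z|\le u}gp_u=O(g(u)/u)=o(\tilde G(u))$. For $|z|\ge u+u^{-1/2}$, (5) gives $p_u(z)=1-o(1)$. Since $\log\tilde G$ is Lipschitz, it follows that $\int gp_u\sim2\tilde G(u)$. This proves the first part of (15). The same identity gives the second:

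$$E_0p_u^2\le2\tilde\Phi(u)+\frac w{1-w}\int_{|z|\le u}gp_u=O(\varphi(u)/u).$$

The density ratio of $|Z|$ under means $x$ and $0$ is $\cosh(xz)e^{-x^2/2}$. If $|x|\le\exp(-u^{3/2})$, then, since $E_0p_u^l\le w$,

$$E_xp_u^l\le\cosh(2ux)E_0p_u^l+2\tilde\Phi(2u-1)=E_0p_u^l+o(\varphi(u)).$$

If $|x|\le2u/3$, then (17) gives $E_xp_u^l\le2\tilde\Phi(u/6)+p_u(5u/6)\le e^{-cu^2}$. At most $m\exp(qu^{3/2})$ coordinates need the second bound, and (16) follows. □

4.3. *Observations lost and observations retained.*

LEMMA 5. *In the sparse limit, uniformly over $0\le d\le1$,*

$$E\sum_i|Z_i|^qI[\tau+\delta+d<|Z_i|\le\hat t+d]=r.$$

PROOF. Let $\bar p_u=p_u\wedge\frac14$, so that $p_u(z)\ge\bar p_u(z)+\frac14I[|z|>u]$. By (6),

$$V(u)I[\hat t\ge u]\le4\Big\{nw(u)-\sum_i\bar p_u(Z_i)\Big\}_+.$$

The right-hand side is nonincreasing in each of the independent variables $|Z_i|$, so its expectation is largest at $\mu=0$. Since $p_u-\bar p_u\le p_u^2$, the quantity in braces then has mean at most $n\{w(u)-E_0p_u+E_0p_u^2\}$. Its variance is at most $nE_0p_u^2$. By (15) and Condition 3, for large $u$,

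$$EV(u)I[\hat t\ge u]\le C\big[u^Kn\varphi(u)+\{n\varphi(u)\}^{1/2}\big].$$

Put $u_l=\tau+\delta+l$, and group the observations according to the interval $(u_l,u_{l+1}]$ that contains $|Z_i|-d$. The expectation in the lemma is at most

$$\sum_{l\ge0}(u_l+2)^qEV(u_l)I[\hat t\ge u_l].$$

This is of the form $r$, because $n\varphi(u_l)\le m\exp(-\sqrt\tau-l\tau)$ and $m\ge1$. □

Now define

$$\pi_i(u)=P\big(t^\circ<u\bigm||Z_i|=u\big),\qquad H(u)=|u|^q\varphi(u).$$

LEMMA 6. (a) *There are constants $u_0$ and $C_0$ such that, whenever $u\ge u_0$ and $n\varphi(u)\ge C_0m$,*

$$P(\hat t\le u\mid Z_i)\le\exp\{-cn\varphi(u)\}\qquad\text{for every }i.$$

(b) *In the sparse limit,*

$$\int_{\tau-\delta}^{\tau+2\delta}2nH(u)\max_{i\in\mathcal S}\pi_i(u)\,du\le F+o(\rho+F), \tag{18}$$

$$\int_{\tau-\delta}^{\tau+\delta}2nH(u)\min_{i\in\mathcal S}\pi_i(u)\,du\ge F-o(\rho+F). \tag{19}$$

PROOF. (a) In $D(u)$, replace $p_u(Z_j)$ by 1 when $j=i$ or $|\mu_j|>2u/3$. There are at most $m$ such indices. The resulting upper bound for $D(u)$ does not involve $Z_i$. By Lemma 4 and $h\le M$, for large $u$ it has mean at most $2m-n\varphi(u)/M$ and variance at most $m+n\varphi(u)$. Its random terms are independent and lie in $[0,1]$. Bernstein's inequality and (6) give the result.

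(b) Define

$$\kappa=\tau^{q-1}h(\tau),\qquad x(u)=\frac{2n\varphi(u)}{h(\tau)},\qquad x_0=\frac F\kappa,\qquad v=x_0+\frac\rho{1+\kappa}.$$

Then $v\ge x_0\ge k+\frac12$ and $\kappa v\le F+\rho$. Since $\kappa\le M\tau^{q-1}$, we also have $(1+\rho)\tau^{-q}=o(v)$.

Fix $i\in\mathcal S$ and $u\in[\tau-\delta,\tau+2\delta]$, and condition on $|Z_i|=u$. Coordinate $i$ contributes $\frac12+o(1)$ to $\sum_jp_u(Z_j)$. For the large coordinates, (5) and Lemma 3(c) give

$$\sum_{j\in\mathcal K}E\{1-p_u(Z_j)\}\le\sum_{j\in\mathcal K}P(|Z_j|\le u+\delta)+ke^{-\sqrt\tau/3}=o(v).$$

Their total therefore has mean $k+o(v)$ and variance $o(v)$.

The total of the remaining coordinates has mean at least $(n-k-1)E_0p_u\ge nE_0p_u-mw(u)$. Upper bounds for its mean and variance are given by (16). The terms $mw(u)$ and $me^{-cu^2}$ are $o(v)$ by Lemma 3(a), and $h(u)\sim h(\tau)$. Hence, conditionally and uniformly in $i$ and $u$,

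$$ED(u)=k+\tfrac12-x(u)+o\{x(u)+v\},\qquad \operatorname{var}D(u)=o\{x(u)+v\}. \tag{20}$$

For the constrained method, note that $u>T$ exactly when $x(u)<c_U/h(\tau)$. Fix $\xi\in(0,1)$, and consider two cases.

*Case 1, $x(u)\ge x_0+\xi v$.* The constraint has no effect on the event $t^\circ<u$. By (20), $D(u)$ has mean at most $-c_\xi x(u)$ and variance $o(x(u))$. The inequalities of Chebyshev and Bernstein give

$$\pi_i(u)\le\min\{o(1),\exp(-c'_\xi x(u))\}.$$

*Case 2, $x(u)\le x_0-\xi v$.* If $x_0=c_U/h(\tau)$, then $u>T$ and $\pi_i(u)=1$. Otherwise $x_0=k+\frac12$, and $D(u)$ has mean at least $\xi v/2$ and variance $o(v)$. In either event $\pi_i(u)=1-o(1)$.

Now change variable from $u$ to $x$. Since $x'(u)=-ux(u)$,

$$2nH(u)\,du=\{1+o(1)\}\kappa\,|dx|.$$

At the endpoints, $x(\tau-\delta)\ge x_0$ and $\kappa x(\tau+\delta)=r$. The integral in (18) is therefore at most $\{1+o(1)\}\kappa\{x_0+\xi v+o(1)\}$. The integral in (19) is at least $\{1-o(1)\}\kappa(x_0-\xi v)-r$. Use (14) and let $\xi\to0$. □

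4.4. *Proof of Theorem 3.* Set $u_+=\tau+2\delta$, and divide the loss at each coordinate according to whether $|Z_i|$ exceeds $u_+$.

*Risk from large observations.* Let $\bar\mu_i=Z_i-a'\operatorname{sgn}Z_i$, and suppose that $|Z_i|>u_+$. If $|Z_i|>\hat t+\delta$, then $\hat\mu_i-\bar\mu_i=o(1)$ by Lemma 1(a). In any case, $|\hat\mu_i-\bar\mu_i|\le|Z_i|$. Lemma 3(d) gives $EV(u_+)\le k+r$, so Lemma 5 with $d=\delta$ yields

$$E\sum_i|\hat\mu_i-\bar\mu_i|^qI[|Z_i|>u_+]=o(k)+r. \tag{21}$$

Next consider the terms $E|\bar\mu_i-\mu_i|^qI[|Z_i|>u_+]$. Their sum over $\mathcal S$ is $r$, by Lemma 3(d). For $i\in\mathcal K$, suppose by symmetry that $\mu_i>0$. Since $\bar\mu_i-\mu_i=\varepsilon_i-a'$ when $Z_i>u_+$, the term differs from $b$ by at most

$$CP(Z_i\le u_+)^{1/2}\le C\{P(|Z_i|\le u_+)+\tilde\Phi(\tau)\}^{1/2}.$$

These differences sum to $o(\rho)$, by the Cauchy–Schwarz inequality and Lemma 3(c).

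To combine this with (21), use the inequality $\big||x+y|^q-|x|^q\big|\le\xi|x|^q+C_\xi|y|^q$, with $\xi$ tending to zero sufficiently slowly. We obtain

$$E\sum_i|\hat\mu_i-\mu_i|^qI[|Z_i|>u_+]=bk+o(\rho)+r. \tag{22}$$

The rest of the risk equals $B(u_+)+\sum_iE\Delta_i$, where

$$\Delta_i=(|\hat\mu_i-\mu_i|^q-|\mu_i|^q)I[t^\circ<|Z_i|\le u_+].$$

By Lemma 3(b) and (14), formula (9) will follow once we show that $\sum_iE\Delta_i=F+o(\rho+F)$.

*Upper bound for the remaining risk.* By (11),

$$\Delta_i\le|\varepsilon_i|^qI[|\varepsilon_i|>|\mu_i|,\ t^\circ<|Z_i|\le u_+].$$

Hence $E\Delta_i\le\int_0^{u_+}H_i(u)\pi_i(u)\,du$, where

$$H_i(u)=H(u+|\mu_i|)+H(u-|\mu_i|)I[|\mu_i|<u/2].$$

Enlarge $u_0$ so that $u_0\ge2$ and $H$ decreases on $[u_0/2,\infty)$. For $u\ge u_0$,

$$H_i(u)\le2e^{1/u}H(u)\ \text{ if }|\mu_i|\le u^{-2},\qquad\sum_{i:|\mu_i|>u^{-2}}H_i(u)\le2u^{2q}mH(u/2). \tag{23}$$

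We divide the integral into three ranges.

For $u\le u_0$, we have $\sum_iH_i(u)\le Cn$. Lemma 6(a), applied at $u_0$, gives $\pi_i(u)\le e^{-cn}$. Since $n\ge e^{\tau^2/2}$, this range contributes $r$.

For $u_0\le u\le\tau-\delta$, put $y=n\varphi(u)\ge cme^{\sqrt\tau}$. By (23) and Lemma 6(a), $\sum_iH_i(u)\pi_i(u)\le C\tau^qye^{-cy}$. This range also contributes $r$. The constraint is irrelevant in these first two ranges, because $T\ge\tau$.

For $\tau-\delta\le u\le u_+$, the second group of coordinates in (23) contributes $r$. The first group lies in $\mathcal S$, and contributes at most $F+o(\rho+F)$ by (18).

*Lower bound for the remaining risk.* The negative part of $\Delta_i$ is at most $|\mu_i|^qI[t^\circ<|Z_i|\le u_+]$. Applying Lemma 6(a) at $\tau-\delta$, and then Lemma 3(b), gives

$$\sum_iE\Delta_i^-\le o(1)B(\tau-\delta)+B(u_+)-B(\tau-\delta)=o(\rho).$$

For the positive part, keep only the coordinates with $|\mu_i|\le\tau^{-2}$. There are $\{1-o(1)\}n$ of them. Fix $\xi>0$ and let $|u-\tau|\le\delta$. The density of $|Z_i|$ at $u+\xi/\tau$ is at least $\{1-o(1)\}2e^{-\xi}\varphi(u)$.

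Given $|Z_i|=u+\xi/\tau$, the event $t^\circ<u$ has probability at least $\pi_i(u)$, by the monotonicity of $\hat t$. On that event, Lemma 1(b) gives $\Delta_i\ge\{1-o(1)\}u^q$. Thus, by (19),

$$\sum_iE\Delta_i^+\ge e^{-\xi}F-o(\rho+F).$$

Letting $\xi\to0$ completes the proof of (9).

*The raised threshold.* Repeat the upper bound with $u_+=\tau+6\delta$ and $a'=0$. If $u_+<|Z_i|\le t^+$, then $\hat t\ge\tau-4$, and so $t^+\le\hat t+5\delta$. Lemma 5 with $d=5\delta$ therefore gives (21), and (22) follows with $b=b_q$.

In the integral bounding $\sum_iE\Delta_i$, the range $u\le\tau-\delta$ contributes $r$ as before, since $t^+\ge\hat t$. The range $\tau+2\delta<u\le u_+$ contributes $r$ by (23) alone.

Finally, if $\hat t>\tau-\delta$, then (7) gives $t^+>\tau+2\delta$. An observation in the middle range can therefore be retained only if $\hat t\le\tau-\delta$. With $y=n\varphi(\tau-\delta)$, this range contributes at most $C\tau^qye^{-cy}=r$. Thus $R^+\le B+b_qk+o(\rho)+r$, which implies (10). □

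4.5. *Proof of Theorem 4.* The case $\mu=0$ is trivial, and $R^*\le R^{\rm hard}$ by definition.

*Upper bound.* If $k=0$, the zero estimate has loss $\{1+o(1)\}B$. If $k\ge1$, then $r=o(\rho)$, and hard thresholding at $\tau+\delta$ has risk at most $B(\tau+\delta)+b_qk+r$. In both cases $R^{\rm hard}\le B+b_qk+o(\rho)$.

*Excluding rules that retain too much noise.* Put $u_-=\tau-\delta$, and let $X=\sum_iX_i$, where

$$X_i=|\mu_i|^qI[|Z_i|\le u_-]+(|\varepsilon_i|\wedge\tfrac12\tau)^qI[i\in\mathcal K,\ |Z_i|>u_-].$$

Lemma 3(b), (c) and the Cauchy–Schwarz inequality give $EX=B+b_qk+o(\rho)$. By (13) and Minkowski's inequality, $(EX^2)^{1/2}\le C\tau^qm_0$.

Let $V_0$ count the coordinates with $|\mu_i|\le\tau^{-2}$ and $|Z_i|>u_-$. It is a sum of independent indicators, with mean at least $c\tau^{-1}me^{\sqrt\tau}$. By the inequalities of Chebyshev and Markov, the event

$$\mathcal G=\{V_0\ge me^{\sqrt\tau/2},\ X\le me^{\sqrt\tau/4}\}$$

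has probability at least $1-e^{-c\sqrt\tau}$. Therefore $EXI[\mathcal G^c]=o(m_0)=o(\rho)$.

On $\mathcal G$, any shrinkage rule with $\eta(u_-)>2\tau^{-2}$ has loss at least $\tau^{-2q}V_0\ge X$. It remains to consider rules with $\eta(u_-)\le2\tau^{-2}$.

*Hard thresholding rules.* Such a rule has threshold at least $u_-$, so its loss at coordinate $i$ is at least $X_i$. Hence $R^{\rm hard}\ge EXI[\mathcal G]=B+b_qk+o(\rho)$.

*General rules.* We have three lower bounds for the error at coordinate $i$.

- If $|\mu_i|\ge1/\tau$ and $|Z_i|\le u_-$, it is at least $(1-2/\tau)|\mu_i|$.
- If $|\mu_i|<1/\tau$, it is at least $|\mu_i|$ on the event $Z_i\mu_i\le0$, which has probability at least $\frac12-o(1)$.
- If $i\in\mathcal K$ and $|Z_i|>u_-$, it is at least $|\varepsilon_i|\wedge\frac12\tau$ on the event $\varepsilon_i\mu_i\le0$, by (11).

Let $X'$ be obtained from $X$ by deleting the terms for which the event in the second or third bound fails. Then $0\le X'\le X$, and the deleted terms have total expectation at most $\frac12(B+b_qk)+o(\rho)$. On $\mathcal G$, every shrinkage rule has loss at least $(1-2/\tau)^qX'$. It follows that $R^*\ge\frac12(B+b_qk)-o(\rho)$. □

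## 5. Proofs of the array results.

5.1. *Bounds for all sequences.* Let $\kappa_n^*=1+\sup_{1\le t\le T}t^{q-1}h(t)$. We claim that, for all $n\ge4$ and all $\mu$,

$$R(\mu)\le C\kappa_n^*\{1+R^*(\mu)\}+Cc_U(\log n)^{(q-1)/2}, \tag{24}$$

$$R^+(\mu)\le CR^*(\mu)+C\exp\{-c(\log n)^{1/4}\}. \tag{25}$$

Fix a sufficiently large $\tau_0$. Suppose first that $m\le ne^{-\tau_0^2/2}$, so that $\tau\ge\tau_0$. Then (24) follows from Theorems 3 and 4. For (25), the remainder in (10) has the required size if $m_0\le1$, and is at most $CR^*$ by (12) if $m_0>1$.

If $m>ne^{-\tau_0^2/2}$, Lemma 2 bounds both risks by $Cn\le C(1+m_0)$. With (12), this gives (24). It also gives (25), since in this case either $m_0>1$ or $n$ is bounded.

*Spike signals.* A *spike signal* has $k\ge1$ coordinates equal to some $\lambda\ge3T$, and the rest zero. For such a signal $m=k+1$, and in the sparse limit $B\le n\lambda^q\tilde\Phi(2\lambda/3)=o(1)$. Uniformly in $\lambda$,

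$$R\sim bk+F,\qquad R^{\rm hard}\sim b_qk,\qquad R^*\sim\tfrac12b_qk. \tag{26}$$

Only the upper bound for $R^*$ is not immediate from Theorems 3 and 4. It is obtained from the rule $\operatorname{sgn}(z)(|z|\wedge\lambda)I[|z|>\tau+\delta]$. This rule makes no error at a spike with $\varepsilon_i>0$, so its risk is at most $B(\tau+\delta)+\frac12b_qk+r$.

5.2. *Proof of Theorem 1.* Summing (24) over levels gives

$$R_N(\hat\theta,\theta)\le C\kappa_N^*\Big[R_N^*(\theta)+N^{-q/2}\sum_{j=L}^{J-1}2^{sqj}\{1+c_Uj^{(q-1)/2}\}\Big].$$

The last term in brackets is $O(Q_N)$ if $s=0$. If $s<0$, it is $O(N^{-q/2})$ and is absorbed by the scaling coefficient term of $R_N^*$. Thus $e_N\ge c/\kappa_N^*$. This proves sufficiency in (a) and the lower bound in (b).

For the converse, place a spike signal at the finest level, where $n=N/2$, and set all other coefficients to zero. Suppose that $\tau\ge\tau_0$ and that $n^{sq}k$ grows at least as fast as a positive power of $N$. By (26), for large $N$ we have $R_N^*+Q_N\le CN^{-q/2}n^{sq}k$, and so

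$$e_N(\hat\theta;Q_N)\le C/\{\tau^{q-1}h(\tau)\}. \tag{27}$$

Note that $1+sq=q(\sigma+\frac12)>0$. For any fixed $t>\tau_0$, take $k=\lfloor ne^{-t^2/2}\rfloor$. Then $\tau\to t$, and (27) gives $\limsup e_N\le C/\{t^{q-1}h(t)\}$, with $C$ independent of $t$. This proves necessity in (a).

For the upper bound in (b), take

$$k=\lfloor n^{1-\beta}\rfloor,\qquad\beta=(1+sq)/2. \tag{28}$$

Then $n^{sq}k\sim n^\beta$ and $\tau^2\sim2\beta\log N$, and (27) gives the result. □

5.3. *Proof of Theorem 2.* Part (a) follows by summing (25), because $\sum_j\exp(-cj^{1/4})<\infty$ and $R_N^*\ge cN^{-q/2}$. Suppose from now on that $s>0$.

*The bound for every estimator.* We may assume that $e_N(\hat\theta;0)\ge(\log N)^{-q/2}$. Let $n=N/2$ and $\hat\mu=N^{1/2}\hat\theta_{J-1}$. Since $R_N^*(0)=CN^{-q/2}$, there is a coordinate $i$ such that, at $\theta=0$,

$$E|\hat\mu_i|^q\le Cn^{-1-sq}(\log N)^{q/2}.$$

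Put $\lambda=\{(2+sq)\log n\}^{1/2}$. At $\theta=0$, the event $|\hat\mu_i|>\lambda/2$ has probability at most $Cn^{-1-sq}$. The upper normal quantile of this bound is asymptotic to $\{(2+2sq)\log n\}^{1/2}$, and exceeds $\lambda$ by an amount tending to infinity.

Now let $\theta$ have the single nonzero coefficient $N^{-1/2}\lambda$, in position $i$ of the finest level. By the Neyman–Pearson lemma, the probability of the same event still tends to zero. Hence $R_N(\hat\theta,\theta)\ge cN^{-q/2}n^{sq}\lambda^q$ for large $N$. On the other hand, $k=1$ and $B=o(1)$ at this level, so Theorem 4 gives $R_N^*(\theta)\le CN^{-q/2}n^{sq}$. Therefore $e_N\le C\lambda^{-q}$.

For bounded $N$ the assertion holds after enlarging $C$, since $R_N^*$ is bounded and the minimax risk over $\mathbb R^N$ is positive.

*The modified threshold.* Let $\lambda_A^2=2(1+A)\log n$ and $t_n^2=2\log n-5\log\log n$. At one level, the loss is at most $W_1+W_2I[\hat t\le t_n]$, where $W_1$ and $W_2$ are the losses with thresholds $\lambda_A$ and $\hat t$.

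Consider $W_1$. A coordinate with $|\mu_i|\ge1$ has risk at most $C\lambda_A^q$, by Lemma 1(b). By (11), any other coordinate has risk at most $|\mu_i|^q+E|\varepsilon_i|^qI[|Z_i|>\lambda_A]$. The last term is at most $C\lambda_A^q\varphi(\lambda_A)$ if $|\mu_i|\le1/\lambda_A$, and at most $b_q\lambda_A^q|\mu_i|^q$ otherwise. Using (12),

$$EW_1\le C(\log n)^{q/2}\{R^*(\mu)+n^{-A}\}. \tag{29}$$

If $m_0>1$, then (24) and (12) give $EW_2\le C(\log n)^{q/2}R^*(\mu)$. If $m_0\le1$, then for large $n$ Lemma 6(a) gives

$$P(\hat t\le t_n)\le\exp\{-c(\log n)^{5/2}\}.$$

Lemma 2 gives $EW_2^2\le Cn^2$, so in this case $EW_2I[\hat t\le t_n]\le Cn^{-A}$ by the Cauchy–Schwarz inequality. Bounded $n$ is covered by enlarging $C$.

The whole risk at the level therefore obeys the bound (29). Summing over levels completes the proof, since $\sum_jj^{q/2}2^{(sq-A)j}<\infty$. □

## 6. Further proofs and remarks.

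6.1. *Proof of Corollary 1.* If $\kappa_\infty$ is finite, (9) gives

$$R\le\{1+o(1)\}\{B+(b+\kappa_\infty)k\}+O(1+\tau^{q-1}).$$

Since $b\ge b_q$, Theorem 4 gives $\liminf R^{\rm hard}/R\ge b_q/(b+\kappa_\infty)$. By (26), spike signals with $k=\lfloor n^{1/2}\rfloor$ attain this value, including when $\kappa_\infty=\infty$. This proves (a).

The assertions about $R^+$ follow from (10), Theorem 4, (26) and the inequality $R^+\ge R^{\rm hard}$. For the last assertion, consider signals with a single spike, of height $\lambda\ge3T$, in a fixed position. The minimax $q$th power risk for one normal mean is $b_q$. By translation invariance, it is the same when the mean is restricted to a half-line. Every estimator therefore has supremum risk at least $b_q$ over these signals, whereas $R^*\to b_q/2$ uniformly. □

6.2. *Proof of Proposition 1.* Use the spike signal (28) at the finest level, with $\lambda=3T$. As in the derivation of (27), it suffices to show that the risk at this level is at least $ck\tau^q$.

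For soft thresholding, with probability tending to one, at least $k/3$ spikes have $\varepsilon_i\le0$ and at least $k$ zero coordinates have $|Z_i|>3\tau/4$. A threshold of at least $\tau/2$ makes an error of at least $\tau/2$ at each of the former. A smaller threshold makes an error of at least $\tau/4$ at each of the latter.

The FDR threshold is $z_{\hat l}$, where $z_l=\tilde\Phi^{-1}(\alpha l/2n)$ and $\hat l$ is the largest $l$ such that at least $l$ of the $|Z_i|$ reach $z_l$. We have $z_k\sim\tau$. With probability tending to one, all $k$ spikes exceed $z_k$, and the threshold is then at most $z_k$. Independently of this event, the expected number of zero coordinates above $z_k$ is $(n-k)\alpha k/n$. Each of them costs at least $z_k^q$. □

6.3. *Do the constants extend to dense signals?* Theorems 1 and 2 cover all signals, but the constants in Table 1 belong to the sparse limit. To see that the restriction is needed, take the quasi-Cauchy prior, hard thresholding and $q=2$. Here

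$$E_0\Lambda^{-1}=\int\frac{z^2\varphi(z)}{e^{z^2/2}-1}\,dz=\sum_{l\ge2}l^{-3/2}\approx1.612.$$

Suppose that 40% of the coordinates are spikes and the rest are zero. Then $n^{-1}\ell'(1)\to1-0.6E_0\Lambda^{-1}>0$ in probability, so $\hat t=0$ with probability tending to one. The risk is then at least $\{1-o(1)\}n$, and the limiting efficiency is at most $0.4$. We have not determined the best constant over all signals.

6.4. *Scope of the results.* The sparse limit is approached slowly, because $\tau\le(2\log n)^{1/2}$. Our results therefore do not rank the two priors at the sample sizes simulated in [10]. Those simulations also estimate the Laplace scale and the noise variance, which are fixed here. Finally, block thresholding and translation-invariant reconstruction lie outside the class of competitors in (2), and no comparison with them is claimed.
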